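\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cN{\mathcal{N}}
\def\bPhi{\bar\Phi}

\title{Sharp Gaussian Rank Verification with One-Sided Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank verification asks whether the largest of $d$ observations has the largest mean. For independent Gaussians with unequal variances, existing methods require the winner to beat each rival in a two-sided $Z$-test. This work shows that one-sided tests suffice, after a small adjustment. If each comparison has one-sided level $q\le 1/2$, the worst-case probability of verifying a wrong winner is exactly $q+q^2+\cdots+q^{d-1}$. Level $\alpha/(1+\alpha)$ therefore controls the error at $\alpha$ for every $d$, and no larger level does. This nearly halves small p-values, and lowers the 5\% critical value from 1.960 to 1.668. We also prove finite-sample guarantees for unknown, unequal variances, and extend them to ordered rankings and top-$K$ sets.
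\end{abstract}

\section{Introduction}

A study that compares treatments, algorithms or demographic groups usually ends by naming the one that came first. The estimates being compared are often close to normal, but their standard errors differ. How large must the lead be before the first place can be trusted?

Formally, we observe independent $X_j\sim\cN(\mu_j,\sigma_j^2)$ for $j\in[d]=\{1,\ldots,d\}$, where $d\ge2$ and $\sigma_j>0$. In the language of \citet{HF}, the index $W$ of the largest observation is the ``winner,'' and an index $j^*$ with the largest mean is the ``best.'' If several means tie for the maximum, fix any one of them as $j^*$. Following \citet{GFH}, a type I error is the event that some $j\ne j^*$ wins and is verified. A verified winner thus comes with the claim $\mu_W=\max_j\mu_j$.

For equal variances, \citet{GM} proved that a two-sided test between the top two observations controls this error. \citet{HF} extended their result to a class of exponential families. \citet{GFH} treated known, unequal variances by selective inference. \citet{Sood25} allowed any known covariance, and showed that under independence the selective test amounts to two-sided $Z$-tests between the winner and every rival. All of these methods spend $\alpha/2$ in the relevant tail.

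Under equal variances, the factor of two is known to be avoidable. \citet{Bofinger} showed that, with a known common variance and at the usual levels, a one-sided test at level $\alpha$ supports the claim $\mu_W=\max_j\mu_j$. See also \citet{Sood24} for $d=2$.

Bofinger's result fails for unequal variances. Take three nearly equal means with $j^*=3$, and let $\sigma_1\gg\sigma_2\gg\sigma_3$. With probability about $\alpha$, $X_1$ is significantly above the other two and is wrongly verified. With the same probability it is significantly below them, and then $X_2$ has its own chance $\alpha$ of being wrongly verified. The total is $\alpha+\alpha^2$. With $d$ variables, the construction gives $\alpha+\cdots+\alpha^{d-1}$.

Our main result, in Section~\ref{sec:winner}, is that no choice of means and variances does worse than this example. It yields a test with the same type I error guarantee as those of \citet{GFH} and \citet{Sood25}, and a strictly larger rejection region. Their tests have two further properties: they are valid conditionally on the winner, and they certify a strict inequality when means may tie. Both properties force the two-sided critical value even for $d=2$, so the new test has neither.

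Section~\ref{sec:unknown} keeps both properties and removes the assumption of known variances, a problem posed by \citet{GFH}. Section~\ref{sec:topK} treats ordered rankings and top-$K$ sets, and Section~\ref{sec:nhanes} revisits the NHANES example of that paper.

\section{Verifying the Winner}\label{sec:winner}

This section states the exact error bound and compares it with earlier tests. The proof follows.

\subsection{Theorem Statement}

Let $\phi$ and $\Phi$ be the standard normal density and CDF, and let $\bPhi=1-\Phi$. Define
\[
v_{jk}=\sqrt{\sigma_j^2+\sigma_k^2},\qquad
M=\min_{k\ne W}\frac{X_W-X_k}{v_{Wk}},\qquad
\Gamma_n(q)=q+q^2+\cdots+q^n .
\]

\begin{theorem}\label{thm:winner}
Let $X_j\sim\cN(\mu_j,\sigma_j^2)$ independently for $j\in[d]$. For every $z\ge0$, with $q=\bPhi(z)$,
\begin{equation}\label{eq:main}
\sup_{\mu,\sigma}\ \P(W\ne j^*,\ M>z)=\Gamma_{d-1}(q)<\frac{q}{1-q}.
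\end{equation}
The supremum is the same if the best is required to be unique. When the variances are known, the p-value
\[
p^\circ=\Gamma_{d-1}\big(\bPhi(M)\big)
\]
satisfies $\P(W\ne j^*,\ p^\circ\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$.
\end{theorem}

The p-value in Theorem 1 of \citet{GFH} equals $p^*=2\bPhi(M)$ \citep[Sections 1.3 and 2.3]{Sood25}. Hence, for all data,
\begin{equation}\label{eq:compare}
p^\circ=\Gamma_{d-1}(p^*/2)<\frac{p^*}{2-p^*}\le p^* .
\end{equation}

Solving $q/(1-q)=\alpha$ gives a rule that does not depend on $d$: verify the winner if it beats every rival in a one-sided $Z$-test at level $\alpha/(1+\alpha)$. By \eqref{eq:main}, any larger level fails for large $d$.

Little could be gained by tailoring the critical value to the variances. For any fixed $\sigma$, let two means be nearly tied and send the others to $-\infty$. The error then tends to $q$, so the level can never exceed $\alpha$. Table~\ref{tab:crit} lists the three critical values.

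\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & $\alpha=0.10$ & $\alpha=0.05$ & $\alpha=0.01$\\
\midrule
Earlier tests, $q=\alpha/2$ & 1.645 & 1.960 & 2.576\\
Theorem~\ref{thm:winner}, $q=\alpha/(1+\alpha)$ & 1.335 & 1.668 & 2.330\\
Lower limit for any fixed variances, $q=\alpha$ & 1.282 & 1.645 & 2.326\\
\bottomrule
\end{tabular}
\caption{Critical values for $M$.}
\label{tab:crit}
\end{table}

\subsection{Proof of Theorem~\ref{thm:winner}}

Fix $z>0$, and set $q=\bPhi(z)$ and $c=(1-q)/q$. We deduce the upper bound from the following inequality, in which the means are arbitrary and no variable is singled out as the best.

\begin{proposition}\label{prop:key}
Let $Y_j\sim\cN(m_j,s_j^2)$ independently for $j\in[n]$, with $s_j>0$. Put $\tau_{jk}=z\sqrt{s_j^2+s_k^2}$ and
\[
U_j=\{Y_j>m_j+zs_j\}\cap\{Y_j-Y_k>\tau_{jk}\text{ for all }k\ne j\}.
\]
Then $\sum_{j=1}^n\P(U_j)\le\Gamma_n(q)$.
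\end{proposition}

\paragraph{Removing the best.}
Assume the proposition for now. Label the variables so that $j^*=d$, and let $n=d-1$. Draw copies $X_d^{(1)},\ldots,X_d^{(n)}$ of $X_d$, independent of each other and of $X_1,\ldots,X_n$. Set $D_j=(X_j-X_d^{(j)})/v_{jd}$.

The error probability is a sum over the $n$ possible wrong winners. Replacing $X_d$ by $X_d^{(j)}$ in the $j$th term does not change that term, so
\begin{equation}\label{eq:copies}
\P(W\ne d,\ M>z)=\sum_{j=1}^n\P\big(D_j>z,\ X_j-X_k>zv_{jk}\text{ for all }k\in[n]\setminus\{j\}\big).
\end{equation}
Define
\[
Z_j=D_j-\E D_j,\qquad s_j=\Cov(X_j,Z_j)=\sigma_j^2/v_{jd},\qquad R_j=X_j-s_jZ_j .
\]
Here $Z_j$ is standard normal. It is uncorrelated with $R_j$, hence independent of it, and the pairs $(R_j,Z_j)$ are independent across $j$. Given $R=(R_1,\ldots,R_n)$, the $X_j$ are therefore independent with laws $\cN(R_j,s_j^2)$.

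Since $\mu_j\le\mu_d$, we have $\E D_j\le0$. Thus $D_j>z$ implies $Z_j>z$, that is, $X_j>R_j+zs_j$. Also $s_j\le\sigma_j$, so $zv_{jk}\ge\tau_{jk}$. Given $R$, the $j$th event in \eqref{eq:copies} is then contained in $U_j$, with $Y_j=X_j$ and $m_j=R_j$. Applying Proposition~\ref{prop:key} and averaging over $R$ bounds \eqref{eq:copies} by $\Gamma_{d-1}(q)$.

\paragraph{Two variables.}
We now prove the proposition. The case $n=2$ is a calculation with bivariate normal probabilities, given in Appendix~\ref{apx:two}.

\begin{lemma}\label{lem:two}
For $n=2$, $\P(U_1)+\P(U_2)\le q+q^2$.
\end{lemma}

We need a version in which the cutoffs $m_i+zs_i$ may be raised. It follows by stopping a Brownian motion, in the manner of a Skorokhod embedding.

\begin{lemma}\label{lem:tails}
Let $n=2$ and $\tau=\tau_{12}$. If $a_i\ge m_i+zs_i$ for $i=1,2$, then
\begin{equation}\label{eq:tails}
\P(Y_1>a_1,\ Y_1-Y_2\le\tau)+\P(Y_2>a_2,\ Y_2-Y_1\le\tau)\ \ge\ c\,\P(Y_1>a_1,\ Y_2>a_2).
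\end{equation}
\end{lemma}

\begin{proof}
First let $a_i=m_i+zs_i$ for both $i$. The left side is $2q-\P(U_1)-\P(U_2)$, which is at least $q-q^2=cq^2$ by Lemma~\ref{lem:two}. So \eqref{eq:tails} holds in this case, and it remains true if $\tau$ is increased.

In general, write $Y_i=m_i+B_i(s_i^2)$ for independent standard Brownian motions $B_1,B_2$. The continuous process
\[
m_i+B_i(t)+z\sqrt{s_i^2-t},\qquad 0\le t\le s_i^2,
\]
starts at or below $a_i$. Let $\eta_i$ be the first time it equals $a_i$, or $s_i^2$ if it never does. Put $m_i'=m_i+B_i(\eta_i)$ and $s_i'=\sqrt{s_i^2-\eta_i}$. Then $m_i'+zs_i'\le a_i$, with equality whenever $s_i'>0$.

Condition on the two stopped paths. By the strong Markov property, the $Y_i$ are now independent with laws $\cN(m_i',(s_i')^2)$. If some $s_i'=0$, then $Y_i\le a_i$, and the conditional version of \eqref{eq:tails} has right side zero. Otherwise $a_i=m_i'+zs_i'$ for both $i$ and $\tau\ge z\sqrt{(s_1')^2+(s_2')^2}$, so the conditional version holds by the first paragraph. Taking expectations gives \eqref{eq:tails}.
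\end{proof}

\paragraph{From pairs to a tournament.}
Inequality \eqref{eq:tails} lets us design a match between any two variables, with a prescribed bound on each one's chance of losing. The next lemma makes this precise. It is a form of the classical criterion for a bounded density with given marginals \citep{Strassen,GKRS}, and is closely related to the theorem of \citet{Border} on auctions. We include its short proof.

\begin{lemma}\label{lem:match}
Let $\pi_1,\pi_2$ be finite atomless measures on $\R$, and let $h_1,h_2:\R\to[0,1]$ be nonincreasing. Suppose
\begin{equation}\label{eq:hall}
\int_{A_1}h_1\,d\pi_1+\int_{A_2}h_2\,d\pi_2\ge\pi_1(A_1)\,\pi_2(A_2)
\end{equation}
for all half-lines $A_i=(a_i,\infty)$. Then there is a measurable $w:\R^2\to[0,1]$ such that
\[
\int w(x,y)\,\pi_2(dy)\le h_1(x)\quad\pi_1\text{-a.e.},\qquad
\int\big(1-w(x,y)\big)\,\pi_1(dx)\le h_2(y)\quad\pi_2\text{-a.e.}
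\]
\end{lemma}

\begin{proof}
By taking limits, \eqref{eq:hall} also holds when $a_i=\pm\infty$. Replacing a Borel set by an upper half-line of the same measure cannot increase the integral of a nonincreasing function. Hence \eqref{eq:hall} holds for all Borel sets.

The functions $0\le w\le1$ form a convex, weakly compact subset of $L^2(\pi_1\otimes\pi_2)$. The pairs $\big(\int w\,d\pi_2,\int(1-w)\,d\pi_1\big)$ therefore form a convex, weakly compact subset of $L^2(\pi_1)\times L^2(\pi_2)$. Adding the cone of nonnegative pairs gives a closed convex set $\mathcal H$. We must show that $(h_1,h_2)\in\mathcal H$.

If not, there is a pair $(f_1,f_2)$ whose inner product with $(h_1,h_2)$ is strictly below its infimum over $\mathcal H$. This infimum is finite, which forces $f_1,f_2\ge0$. Minimizing over $w$ pointwise, we obtain
\begin{align*}
\int f_1h_1\,d\pi_1+\int f_2h_2\,d\pi_2
&<\iint\min\{f_1(x),f_2(y)\}\,\pi_1(dx)\,\pi_2(dy)\\
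&=\int_0^\infty\pi_1(f_1>t)\,\pi_2(f_2>t)\,dt .
\end{align*}
Applying \eqref{eq:hall} to $A_i=\{f_i>t\}$ and integrating over $t$ gives the opposite inequality, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Define
\[
\pi_j(A)=c\,\P(Y_j\in A,\ Y_j>m_j+zs_j),\qquad h_{jk}(x)=\P(x-Y_k\le\tau_{jk}).
\]
Each $\pi_j$ has total mass $cq=1-q$, and each $h_{jk}$ is nonincreasing. By independence,
\begin{equation}\label{eq:product}
c\,\P(U_j)=\int\prod_{k\ne j}\big(1-h_{jk}(x)\big)\,\pi_j(dx).
\end{equation}

For $j<k$, multiplying \eqref{eq:tails} by $c$ gives \eqref{eq:hall} for the measures $\pi_j,\pi_k$ and the functions $h_{jk},h_{kj}$. Cutoffs below $m_j+zs_j$ need no separate treatment, because $\pi_j$ has no mass there. Let $w_{jk}$ be the function from Lemma~\ref{lem:match}, and set $w_{kj}(y,x)=1-w_{jk}(x,y)$. Then for all $j\ne k$,
\begin{equation}\label{eq:lose}
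\int w_{jk}(x,y)\,\pi_k(dy)\le h_{jk}(x)\qquad\pi_j\text{-a.e.}
\end{equation}

Now run an auxiliary tournament with $n$ independent players. Player $j$ is absent with probability $q$, and is present with a score $\xi_j\in A$ with probability $\pi_j(A)$. Every two present players have one match, decided by its own independent randomization. In it, $j$ loses to $k$ with probability $w_{jk}(\xi_j,\xi_k)$, and otherwise $k$ loses to $j$. Call a player a champion if it is present and loses no match.

Given $\xi_j=x$, the events ``$k$ is present and $j$ loses to $k$'' are independent across $k$. Their probabilities are the left sides of \eqref{eq:lose}. Comparing with \eqref{eq:product} gives
\[
\P(j\text{ is a champion})\ge c\,\P(U_j).
\]
There is at most one champion, and there is none when all players are absent. Therefore
\[
\sum_{j=1}^n\P(U_j)\le\frac{1-q^n}{c}=\Gamma_n(q).\qedhere
\]
\end{proof}

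This proves the upper bound in \eqref{eq:main} for $z>0$. Letting $z\downarrow0$ gives it for $z=0$.

\paragraph{Sharpness.}
Let $\sigma_j=\epsilon^j$ for all $j$, let $\mu_j=0$ for $j<d$, and let $\mu_d=\epsilon^d$. The unique best is $d$. Write $X_j=\mu_j+\sigma_jN_j$ with independent standard normal $N_j$. As $\epsilon\downarrow0$, the ratio $(X_j-X_k)/v_{jk}$ tends to $N_j$ if $j<k$, and to $-N_k$ if $j>k$. For each $j<d$, it follows that
\[
\P(W=j,\ M>z)\longrightarrow\P(N_1<-z,\ldots,N_{j-1}<-z,\ N_j>z)=q^j .
\]
Summing over $j$ completes the proof of \eqref{eq:main}.

\paragraph{The p-value.}
If $\alpha<\Gamma_{d-1}(1/2)$, choose $z>0$ with $\Gamma_{d-1}(\bPhi(z))=\alpha$. Then $\{p^\circ\le\alpha\}=\{M\ge z\}$. Since $M$ has no atoms, \eqref{eq:main} gives the claim. For larger $\alpha$, the case $z=0$ gives $\P(W\ne j^*)\le\Gamma_{d-1}(1/2)\le\alpha$. \hfill$\square$

\paragraph{Commentary and Modification.}
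The selective argument bounds the error separately for each wrong winner, by $2q$ times its probability of winning. That conditional bound is tight: for $d=2$ and nearly tied means, a wrong winner is verified with conditional probability close to $2q$. With an exact tie, the strict claim $\mu_W>\max_{k\ne W}\mu_k$ would be made falsely with probability $2q$. The gain in Theorem~\ref{thm:winner} comes from treating the wrong winners jointly.

Independence cannot be dropped. Let $X_1=-X_2\sim\cN(0,1)$, and let $X_3$ equal a small positive constant. With each difference standardized by its own standard deviation, the error tends to $2q$ as the constant tends to zero.

To verify the lowest rank, apply the theorem to $-X$.

\section{Unknown Variances}\label{sec:unknown}

Suppose now that the independent $X_j$ come with variance estimates
\begin{equation}\label{eq:BF}
\hat\sigma_j^2=\sigma_j^2Q_j,\qquad \nu_jQ_j\sim\chi^2_{\nu_j},
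\end{equation}
where the $\nu_j$ are positive integers and the $Q_j$ are independent of each other and of $X$. This is the model for sample means and squared standard errors from normal groups of sizes $\nu_j+1$. Write $\nu=\min_j\nu_j$, and let $T_{jk}=(X_j-X_k)/\sqrt{\hat\sigma_j^2+\hat\sigma_k^2}$ be Welch's statistic.

Theorem~\ref{thm:winner} survives the substitution of estimates as $\nu\to\infty$, however fast $d$ grows.

\begin{corollary}\label{cor:plugin}
Under \eqref{eq:BF}, for all $t>0$ and $\epsilon\in(0,1)$,
\[
\P\Big(W\ne j^*,\ \min_{k\ne W}T_{Wk}>t\Big)\le\Gamma_{d-1}\big(\bPhi(t\sqrt{1-\epsilon})\big)+\frac{2}{\nu\epsilon^2}.
\]
\end{corollary}

\begin{proof}
Let $J$ attain the minimum that defines $M$, and put $\rho=(\hat\sigma_W^2+\hat\sigma_J^2)/v_{WJ}^2$. Then $T_{WJ}=M/\sqrt\rho$, so $T_{WJ}>t$ implies $M>t\sqrt{1-\epsilon}$ or $\rho<1-\epsilon$. The indices $W$ and $J$ are functions of $X$. Given $X$, the ratio $\rho$ therefore has mean 1 and variance at most $2/\nu$. Apply Theorem~\ref{thm:winner} and Chebyshev's inequality.
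\end{proof}

The conditional guarantee of two-sided tests carries over with no remainder term, as we show next.

\subsection{Theorem Statement}

For a set $E$ of ordered pairs of distinct indices, let $A_E=\{X_j>X_k\text{ for all }(j,k)\in E\}$. For example, $E=\{(j,k):k\ne j\}$ with $j$ fixed gives the event that $j$ wins.

\begin{theorem}\label{thm:unknown}
Let $X\sim\cN(\mu,\Sigma)$, with $v_{jk}^2=\Var(X_j-X_k)>0$ for $j\ne k$. Let $(\hat\tau_{jk})$ be an array of nonnegative random thresholds that is independent of $X$. Suppose each threshold gives a valid two-sided test, meaning $2\,\E\,\bPhi(\hat\tau_{jk}/v_{jk})\le\alpha$. If $\mu_j\le\mu_k$ for at least one $(j,k)\in E$, then
\[
\P\big(X_j-X_k>\hat\tau_{jk}\text{ for all }(j,k)\in E\big)\le\alpha\,\P(A_E).
\]
\end{theorem}

The thresholds may have different laws and may depend on each other in any way. The constant choice $\hat\tau_{jk}=v_{jk}\bPhi^{-1}(\alpha/2)$ recovers the guarantee of \citet{GFH}, and that of \citet{Sood25} for the two-sided $Z$-test.

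Under \eqref{eq:BF}, we may use the thresholds of \citet{Banerjee},
\begin{equation}\label{eq:ban}
\hat\tau_{jk}=\sqrt{t_j^2\hat\sigma_j^2+t_k^2\hat\sigma_k^2},
\end{equation}
where $t_j$ is the upper $\alpha/2$ quantile of Student's distribution with $\nu_j$ degrees of freedom. To check the hypothesis, fix $a\le0$. The map $u\mapsto\Phi(a-u)$ is convex and decreasing on $[0,\infty)$, so $y\mapsto\Phi(a-\sqrt y)$ is convex. With $\lambda=\sigma_j^2/v_{jk}^2$, and for any $t_j,t_k\ge0$ in \eqref{eq:ban}, this gives
\begin{equation}\label{eq:convex}
\E\,\Phi(a-\hat\tau_{jk}/v_{jk})\le\lambda\,\E\,\Phi\big(a-t_j\sqrt{Q_j}\big)+(1-\lambda)\,\E\,\Phi\big(a-t_k\sqrt{Q_k}\big).
\end{equation}
For $a=0$ and the stated quantiles, the right side is $\alpha/2$. Verifying the winner when $X_W-X_k>\hat\tau_{Wk}$ for all $k\ne W$ is thus valid conditionally on the winner, for all variances and all group sizes of at least two.

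\subsection{Proof of Theorem~\ref{thm:unknown}}

Conditioning on the thresholds and using the known-variance result would leave a bound in terms of the smallest standardized threshold, which deteriorates as $d$ grows. We instead bound the probability by an average with fixed weights.

We use two facts about the standard Gaussian measure $\gamma$. For nonempty open convex sets $A,B$ of measure less than one and $\lambda\in(0,1)$, the inequality of \citet{Ehrhard} states that
\[
\Phi^{-1}\big(\gamma(\lambda A+(1-\lambda)B)\big)\ge\lambda\Phi^{-1}(\gamma(A))+(1-\lambda)\Phi^{-1}(\gamma(B)).
\]
The Gaussian isoperimetric inequality \citep{ST,Borell} states that the $r$-neighborhood $A^r$ of $A$ satisfies $\Phi^{-1}(\gamma(A^r))\ge\Phi^{-1}(\gamma(A))+r$. For a related use of Ehrhard's inequality, to justify conservative covariance estimates, see \citet{Fogarty}.

\begin{lemma}\label{lem:weights}
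Let $D_1,\ldots,D_m$ be jointly Gaussian with unit variances. Suppose $p=\P(D_i>0\text{ for all }i)$ lies in $(0,1/2]$. Then there is a probability vector $\omega$ such that, for every $u\in[0,\infty)^m$,
\[
\P(D_i>u_i\text{ for all }i)\le\sum_{i=1}^m\omega_i\,\Phi\big(\Phi^{-1}(p)-u_i\big).
\]
\end{lemma}

\begin{proof}
Write $D_i=\delta_i+\langle b_i,G\rangle$, where $G\sim\gamma$ and the $b_i$ are unit vectors. For $u\in\R^m$, set
\[
C(u)=\{x:\delta_i+\langle b_i,x\rangle>u_i\text{ for all }i\},\qquad H(u)=\Phi^{-1}\big(\gamma(C(u))\big).
\]
The function $H$ is finite wherever $C(u)$ is nonempty, which includes a neighborhood of $0$. Since $\lambda C(u)+(1-\lambda)C(u')\subseteq C(\lambda u+(1-\lambda)u')$, Ehrhard's inequality shows that $H$ is concave. Writing $a=H(0)=\Phi^{-1}(p)\le0$, there is thus a vector $\beta$ with
\[
H(u)\le a-\langle\beta,u\rangle\qquad\text{for all }u\in\R^m.
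\]

As $H$ is nonincreasing in each coordinate, $\beta_i\ge0$. The set $C(-1,\ldots,-1)$ contains the $1$-neighborhood of $C(0)$, so isoperimetry gives $H(-1,\ldots,-1)\ge a+1$. Hence $\sum_i\beta_i\ge1$.

Let $\omega=\beta/\sum_i\beta_i$. For $u\ge0$ we obtain $\gamma(C(u))\le\Phi(a-\langle\omega,u\rangle)$. The claim follows from Jensen's inequality, because $x\mapsto\Phi(a-x)$ is convex on $[0,\infty)$.
\end{proof}

To prove the theorem, let $p=\P(A_E)$. The case $p=0$ is trivial. One of the differences indexed by $E$ has nonpositive mean, so $p\le1/2$. Apply Lemma~\ref{lem:weights} to the standardized differences, conditionally on the thresholds. The weights do not depend on the thresholds, so taking expectations gives
\begin{equation}\label{eq:weighted}
\P\big(X_j-X_k>\hat\tau_{jk}\text{ for all }(j,k)\in E\big)\le\sum_{(j,k)\in E}\omega_{jk}\,\E\,\Phi\big(\Phi^{-1}(p)-\hat\tau_{jk}/v_{jk}\big).
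\end{equation}
For $u\ge0$, log-concavity of $\Phi$ makes $\Phi(a-u)/\Phi(a)$ nondecreasing in $a$. Comparing with $a=0$ gives $\Phi(\Phi^{-1}(p)-u)\le2p\,\bPhi(u)$. Each expectation in \eqref{eq:weighted} is therefore at most $\alpha p$. \hfill$\square$

\section{Top-$K$ Methods}\label{sec:topK}

We now give finite-sample versions, under model \eqref{eq:BF}, of the two procedures of \citet{GFH}. The two-sided critical value is necessary for the first, but can be lowered for the second.

\subsection{Ordered Ranking}

\noindent\textbf{Procedure 1.} Move down the observed ranking. Verify the current index $j$ if $X_j-X_k$ exceeds the threshold \eqref{eq:ban} for every lower-ranked $k$. Stop at the first failure.

\begin{corollary}
With probability at least $1-\alpha$, every index verified by Procedure 1 has a strictly larger mean than all indices ranked below it.
\end{corollary}

\begin{proof}
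Call a sequence $(j_1,\ldots,j_r)$ of distinct indices a first mistake if each $j_\ell$ with $\ell<r$ has strictly the largest mean outside $\{j_1,\ldots,j_{\ell-1}\}$, while the same statement fails for $\ell=r$. The procedure errs only if it verifies such a sequence.

The event that the observed ranking begins with this sequence is $A_E$, where $E=\{(j_\ell,k):\ell\le r,\ k\notin\{j_1,\ldots,j_\ell\}\}$. By Theorem~\ref{thm:unknown}, the sequence is verified with probability at most $\alpha\P(A_E)$. No first mistake is a proper prefix of another, so these events $A_E$ are disjoint. Summing gives the result.
\end{proof}

Theorem~\ref{thm:winner} cannot be iterated in this way, even with known variances. Take $\mu=(\epsilon,0,-\epsilon)$ and $\sigma=(\epsilon^2,1,\epsilon^2)$, with critical value $z$. As $\epsilon\downarrow0$, each of the events $X_2>z$ and $X_2<-z$ leads to a wrong verified ranking, so the error tends to $2\bPhi(z)$.

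\subsection{Top-$K$ Set}

Fix $1\le K<d$ and a set $S^*$ of $K$ indices with the largest means. Let $Q\sim\chi^2_\nu/\nu$, or $Q=1$ if the variances are known. For $t>0$, define
\[
g_t(p)=\E\,\Phi\big(\Phi^{-1}(p)-t\sqrt Q\big),\qquad \Psi(t)=\sum_{r=1}^\infty g_t(2^{-r}).
\]

\noindent\textbf{Procedure 2.} Choose $t>0$ with $\Psi(t)\le\alpha$. Verify the observed top-$K$ set $S$ if $T_{jk}>t$ for all $j\in S$ and $k\notin S$.

\begin{corollary}\label{cor:set}
Procedure 2 verifies a set other than $S^*$ with probability at most $\Psi(t)$. Moreover, $\Psi(t)$ is strictly smaller than the two-sided tail probability $2\,\E\,\bPhi(t\sqrt Q)$.
\end{corollary}

\begin{proof}
On $(0,1/2]$, the derivative $g_t'(p)=\E\exp\{t\sqrt Q\,\Phi^{-1}(p)-t^2Q/2\}$ is positive and strictly increasing, and $g_t(0+)=0$. Hence $g_t(p/2)<g_t(p)/2$. Summing gives $\Psi(t)<2g_t(1/2)$, which is the second claim.

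For $S\ne S^*$, let $p_S$ be the probability that $S$ is the observed top-$K$ set. Discard the sets with $p_S=0$. Choose $j_S\in S\setminus S^*$ and $k_S\in S^*\setminus S$. The event $F_S=\{X_{k_S}>X_{j_S}\}$ has probability at least $1/2$, and it prevents $S$ from being selected. In particular, $p_S\le1/2$.

Write $Q_j$ as a mean of $\nu_j$ squared standard normals. It is then the average of the means over all subsets of size $\nu$, each of which has the law of $Q$. So $\E f(Q_j)\le\E f(Q)$ for convex $f$, as in the classical bound of \citet{MB}. Combining this with \eqref{eq:weighted} and \eqref{eq:convex}, where $t_j=t_k=t$, gives
\[
\P(S\text{ is verified})\le g_t(p_S).
\]

Each event $F_S$ is increasing in the independent variables $(X_k)_{k\in S^*}$ and $(-X_j)_{j\notin S^*}$. Increasing events of independent variables are positively correlated \citep{Harris}. Any $r$ of the $F_S$ therefore occur together with probability at least $2^{-r}$. Listing the $p_S$ in decreasing order as $p_1\ge p_2\ge\cdots$, we obtain
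\[
p_1+\cdots+p_r\le1-2^{-r}=2^{-1}+\cdots+2^{-r}\qquad\text{for each }r.
\]
By convexity, with both sums running over this finite list,
\[
\sum_r\big(g_t(p_r)-g_t(2^{-r})\big)\le\sum_rg_t'(p_r)\,(p_r-2^{-r}).
\]
The coefficients $g_t'(p_r)$ are positive and nonincreasing, and the partial sums of $p_r-2^{-r}$ are nonpositive. Summation by parts shows that the right side is at most zero. Thus $\sum_rg_t(p_r)\le\Psi(t)$.
\end{proof}

With known variances, $\Psi(1.76)\approx0.049$. The critical value 1.76 can thus replace 1.96 at $\alpha=0.05$, for every $K$ and $d$. As in Theorem~\ref{thm:winner}, this guarantee is unconditional.

\section{NHANES Application}\label{sec:nhanes}

\citet{GFH} compared $d=5$ education groups in the NHANES survey, treating the variances as known. Under the same assumption, \eqref{eq:compare} converts their reported p-values into ours. Table~\ref{tab:nhanes} gives the results, computed from their rounded values.

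\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Rank to verify & $p^*$ & $p^\circ$\\
\midrule
Most hours of sleep & .055 & .028\\
Fewest hours of sleep & .954 & .865\\
Most days of bad mental health & .103 & .054\\
Fewest days of bad mental health & .002 & .001\\
\bottomrule
\end{tabular}
\caption{Selective p-values and the p-values of Theorem~\ref{thm:winner}, NHANES.}
\label{tab:nhanes}
\end{table}

Two conclusions change. College graduates are now verified as sleeping the most at $\alpha=0.05$. The group educated through 9th--11th grade is verified as having the most days of bad mental health at $\alpha=0.1$.

\section{Discussion}

Theorem~\ref{thm:winner} determines the exact cost of choosing the candidate for best after seeing independent Gaussian data. A candidate named in advance can be verified by one-sided tests at level $\alpha$. For the observed winner, the level must drop only to $\alpha/(1+\alpha)$, whatever the variances and the number of rivals. When there is a single serious rival, reaching 80\% power at $\alpha=0.05$ takes about 20\% fewer observations than with two-sided tests.

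Two questions remain open. Corollary~\ref{cor:set} is not sharp, and we do not know whether $q/(1-q)$ also bounds the error for top-$K$ sets. With estimated variances, Corollary~\ref{cor:plugin} recovers the sharp bound only as $\nu\to\infty$. It would be useful to know whether the thresholds \eqref{eq:ban}, at one-sided level $\alpha/(1+\alpha)$, are valid at every sample size.

\appendix

\section{Proof of Lemma~\ref{lem:two}}\label{apx:two}

Let $Z,Z'$ be independent standard normals. For $\theta\in[0,\pi/2]$ and $h\in\R$, define
\[
L(\theta,h)=\P(Z>z,\ Z\cos\theta+Z'\sin\theta>h).
\]
Put $v=\sqrt{s_1^2+s_2^2}$, $\cos\theta=s_1/v$ and $\Delta=(m_1-m_2)/v$. Standardizing gives
\[
\P(U_1)+\P(U_2)=F(\theta,\Delta):=L(\theta,z-\Delta)+L(\pi/2-\theta,z+\Delta).
\]
The function $F$ is continuous on $[0,\pi/2]\times\R$ and smooth in the interior. Since $q-\Phi(h)\le L(\theta,h)\le\min\{q,\bPhi(h)\}$, it tends to $q$ as $|\Delta|\to\infty$, uniformly in $\theta$. If $F$ exceeded $q+q^2$ anywhere, it would therefore attain its maximum, either on an edge $\theta\in\{0,\pi/2\}$ or at an interior critical point. We show that $F\le q+q^2$ at all such points.

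\paragraph{Edges.}
By the symmetry $F(\pi/2-\theta,-\Delta)=F(\theta,\Delta)$, it suffices to consider
\[
F(0,\Delta)=\bPhi\big(\max\{z,z-\Delta\}\big)+q\,\bPhi(z+\Delta).
\]
For $\Delta\ge0$ this is at most $q+q^2$. For $\Delta=-b\le0$ it equals $f(b)=\bPhi(z+b)+q\,\bPhi(z-b)$, and
\[
f'(b)=\phi(z+b)\,\big(qe^{2zb}-1\big).
\]
So $f$ first decreases and then increases. It follows that $f(b)\le\max\{f(0),f(\infty)\}=q+q^2$.

\paragraph{Interior critical points.}
For $0<\theta<\pi/2$, let $r(\theta,h)=(z-h\cos\theta)/\sin\theta$. Conditioning on $Z\cos\theta+Z'\sin\theta=h$ gives
\[
\partial_hL(\theta,h)=-\phi(h)\,\bPhi\big(r(\theta,h)\big).
\]
The derivative of a standard bivariate normal orthant probability with respect to the correlation is the joint density at the corner \citep{Plackett}. Here the correlation is $\cos\theta$, and that density is $\phi(h)\phi(r(\theta,h))/\sin\theta$. Hence
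\[
\partial_\theta L(\theta,h)=-\phi(h)\,\phi\big(r(\theta,h)\big).
\]

Write $r_1=r(\theta,z-\Delta)$ and $r_2=r(\pi/2-\theta,z+\Delta)$. The equations $\partial_\Delta F=\partial_\theta F=0$ become
\[
\phi(z-\Delta)\,\bPhi(r_1)=\phi(z+\Delta)\,\bPhi(r_2),\qquad
\phi(z-\Delta)\,\phi(r_1)=\phi(z+\Delta)\,\phi(r_2).
\]
Divide the first by the second. The Mills ratio $\bPhi/\phi$ is strictly decreasing, so $r_1=r_2$. Then $\phi(z-\Delta)=\phi(z+\Delta)$, and since $z>0$ this forces $\Delta=0$.

Finally, $r(\theta,z)=z\tan(\theta/2)$, so $\partial_\theta L(\theta,z)=-\phi(z)\phi(z\tan(\theta/2))$ is increasing in $\theta$. Thus $L(\cdot,z)$ is convex, and so is $F(\cdot,0)$. Therefore
\[
F(\theta,0)\le\max\{F(0,0),\,F(\pi/2,0)\}=q+q^2 .
\]
This covers every interior critical point and completes the proof. \hfill$\square$

\end{document}
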